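\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[title]{appendix}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\Ab}{\mathbf{A}} \newcommand{\Db}{\mathbf{D}}
\newcommand{\Eb}{\mathbf{E}} \newcommand{\Fb}{\mathbf{F}}
\newcommand{\Gb}{\mathbf{G}} \newcommand{\Ib}{\mathbf{I}}
\newcommand{\Kb}{\mathbf{K}} \newcommand{\Lb}{\mathbf{L}}
\newcommand{\Rb}{\mathbf{R}} \newcommand{\Sk}{\mathbf{S}}
\newcommand{\Ub}{\mathbf{U}} \newcommand{\Vb}{\mathbf{V}}
\newcommand{\Wb}{\mathbf{W}} \newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Zb}{\mathbf{Z}} \newcommand{\eb}{\mathbf{e}}
\newcommand{\mb}{\mathbf{m}} \newcommand{\wb}{\mathbf{w}}
\newcommand{\Sig}{\mathbf{\Sigma}} \newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\Gh}{\widehat{\Gb}} \newcommand{\Gt}{\widetilde{\Gb}}
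\newcommand{\ts}{\mathsf{T}} \newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{\lVert #1\rVert_2}

\title{A Short Proof of the Accuracy Guarantee for\\
Iteratively Sketched Fisher Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized Fisher discriminant analysis (RFDA) classifies high-dimensional
data after mapping it to a space of small dimension. Chowdhury, Yang, and
Drineas proved that this map can be computed by an iterative sketching
algorithm whose error decays geometrically, provided that the sketch meets a
structural condition associated with ridge leverage scores. We prove their
theorem, at full strength, in less than a page. Subtracting two lines of the
algorithm cancels the regularization term and leaves an implicit relation
between consecutive residuals, from which the triangle inequality gives the
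decay. No formula or estimate for the inverse of the sketched matrix is needed,
and hence no Neumann series or eigenvalue analysis. The same relation yields
their companion theorem for subspace embeddings and shows that the contraction
factor is optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fisher discriminant analysis looks for a few linear features that tell labeled
classes of points apart. Consider $n$ points in $\R^d$ with mean $\mb$, divided
into $c$ non-empty classes of sizes $n_1,\dots,n_c$. Subtract $\mb$ from each
point and place the results in the rows of $\Ab\in\R^{n\times d}$. The labels
are recorded in $\Om\in\R^{n\times c}$, whose $(i,j)$ entry is $1/\sqrt{n_j}$
when point $i$ lies in class $j$ and is zero otherwise. The columns of $\Om$
are orthonormal, so $\nm{\Om}=1$.

Given a parameter $\lambda>0$, \emph{regularized Fisher discriminant analysis}
(RFDA) takes its features from the leading eigenvectors of $\Gb\Om^\ts\Ab$,
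where
\begin{equation}\label{eq:G}
\Gb=\Ab^\ts\Kb^{-1}\Om\in\R^{d\times c},\qquad \Kb=\Ab\Ab^\ts+\lambda\Ib_n .
\end{equation}
Suitably scaled, these features induce the same distances as the map
$\wb\mapsto\Gb^\ts(\wb-\mb)$~\cite{ZDXJ10}, so a distance-based classifier needs
only $\Gb$. When $d\gg n$, the main expense is the $O(n^2d)$ time spent forming
$\Kb$. Chowdhury, Yang, and Drineas~\cite{CYD19} avoid it by working with a
sketch $\Ab\Sk$, where $\Sk\in\R^{d\times s}$ and $s\ll d$, and correcting the
resulting error over $t$ iterations (Algorithm~\ref{alg}).

\subsection{Our Contributions}

Let $\Ab=\Ub\Sig\Vb^\ts$ be the thin singular value decomposition (SVD), let
$\rho$ be the rank of $\Ab$, and put
$\Sig_\lambda=\Sig(\Sig^2+\lambda\Ib_\rho)^{-1/2}$. The main theorem
of~\cite{CYD19} assumes that, for some $0<\ve<1$,
\begin{equation}\label{eq:ridge}
\nm{\Sig_\lambda\Vb^\ts\Sk\Sk^\ts\Vb\Sig_\lambda-\Sig_\lambda^2}\le\frac{\ve}{2}.
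\end{equation}
It concludes that the output $\Gh$ of the algorithm obeys
\begin{equation}\label{eq:goal}
\nm{(\wb-\mb)^\ts(\Gh-\Gb)}\le\frac{\ve^t}{\sqrt{\lambda}}\,
\nm{\Vb\Vb^\ts(\wb-\mb)}\qquad\text{for all }\wb\in\R^d .
\end{equation}

We give a simpler proof of this result (Theorem~\ref{thm:main}), valid for every
rank and every $\lambda>0$. Write $\Eb$ for the matrix inside the norm in
eqn.~\eqref{eq:ridge}. We observe that the rescaled residuals $\Rb^{(j)}$ of the
algorithm satisfy
\[
\Rb^{(j+1)}=\Eb\,\bigl(\Rb^{(j)}-\Rb^{(j+1)}\bigr).
\]
In words, \emph{the residual that remains after a step is $\Eb$ times the part
that the step removed}. This can be read off the algorithm without inverting the
sketched matrix, and it need not be solved for $\Rb^{(j+1)}$: taking norms
already shows that the residual contracts.

A few more lines give the second theorem of~\cite{CYD19}
(Theorem~\ref{thm:second}), which halves the right-hand side of
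eqn.~\eqref{eq:goal} under the stronger \emph{subspace embedding} condition
\begin{equation}\label{eq:embed}
\nm{\Vb^\ts\Sk\Sk^\ts\Vb-\Ib_\rho}\le\frac{\ve}{2}.
\end{equation}
We state both theorems with the contraction factor $\ve/(2-\ve)$ in place of
$\ve$. This factor already occurs inside the proofs of~\cite{CYD19}, where it is
rounded up to $\ve$. Section~\ref{sec:example} shows that it is optimal under
eqn.~\eqref{eq:ridge}.

\subsection{Prior Work}

The closest work is~\cite{CYD19}, to which the algorithm and both theorems are
due. It builds on the one-step method of Ye et al.~\cite{YLCZ17} and on the ridge
regression solver of~\cite{CYD18}. Its proof of eqn.~\eqref{eq:goal} has four
lemmas: a formula for the exact solution of each residual problem, a one-step
error bound, an inductive decomposition of $\Gb$, and a contraction estimate for
the residuals. The second and fourth lemmas each compute
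$(\Ab\Sk\Sk^\ts\Ab^\ts+\lambda\Ib_n)^{-1}$ block by block in the full SVD and then
expand $(\Ib+\Eb)^{-1}$ in a Neumann series. We keep the rescaled residual
of~\cite{CYD19} as the measure of progress, but rely on none of these lemmas.

Later analyses of the same iteration concern ridge regression. Kacham and
Woodruff~\cite[Lemma~3.3]{KW22} bound the one-step error for subspace embeddings.
Ma, Li, and Drineas~\cite[Lemma~4.1]{MLD26} give, for $\Ab$ of full row rank, an
exact one-step formula suited to eqn.~\eqref{eq:ridge}. Neither result involves a
series, but both express the step through the inverse of a perturbed identity
matrix and then bound that inverse.

As pointed out in~\cite{CYD19}, the algorithm is a preconditioned Richardson
iteration for $\Kb\Fb=\Om$. This view leads to the shortest route to
eqn.~\eqref{eq:goal} that we can assemble from earlier work, namely the spectral
analysis that Ozaslan, Pilanci, and Arikan~\cite{OPA19} and Lacotte and
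Pilanci~\cite{LP20} apply to closely related iterations. One rewrites the
algorithm as a recursion for the error in $\Fb$, shows that the preconditioner
becomes $\Ib+\Eb$ after whitening, bounds the eigenvalues of
$\Ib-(\Ib+\Eb)^{-1}$, and converts from the energy norm. Our relation is the
implicit form of that recursion. Deriving it directly removes both the
computation of the whitened preconditioner and the eigenvalue analysis of its
inverse.

Finally, comparing the equations of an exact and a sketched problem, and then
absorbing an error term into the left-hand side, is a familiar device. Arguments
of this kind underlie dual random projection~\cite{ZMJYZ13} and the iterative
Hessian sketch~\cite{PW16}, under hypotheses akin to eqn.~\eqref{eq:embed}. Our
contribution is to reduce the whole proof under the weaker
eqn.~\eqref{eq:ridge} to one such step.

\subsection{Notations}

Bold capitals are matrices, bold lowercase letters are vectors, and $\nm{\cdot}$
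is the spectral norm, which for a row or column vector is its Euclidean length.
We take $\Ab\ne\mathbf{0}$, since otherwise $\Gh=\Gb=\mathbf{0}$. In the thin
SVD, $\Ub\in\R^{n\times\rho}$ and $\Vb\in\R^{d\times\rho}$ have orthonormal
columns, and $\Sig$ is diagonal with entries
$\sigma_1\ge\dots\ge\sigma_\rho>0$. In particular, $\nm{\Sig_\lambda}\le1$ and
$\nm{(\wb-\mb)^\ts\Vb}=\nm{\Vb\Vb^\ts(\wb-\mb)}$.

\section{Iterative Approach}

Algorithm~\ref{alg} is the method of~\cite{CYD19}. Each pass solves a sketched
system whose right-hand side is the current residual $\Lb^{(j)}$. We have moved
the residual update from the start of the loop to its end. This changes none of
the iterates, and it defines a last residual $\Lb^{(t+1)}$ for use in the proof.

\begin{algorithm}[H]
\caption{Iterative sketching for RFDA~\cite{CYD19}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\Ab$, $\Om$, $\Sk$, $\lambda>0$, and an integer $t\ge1$;
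\State $\Lb^{(1)}\gets\Om$;
\For{$j=1$ \textbf{to} $t$}
\State $\Yb^{(j)}\gets(\Ab\Sk\Sk^\ts\Ab^\ts+\lambda\Ib_n)^{-1}\Lb^{(j)}$;
\State $\Gt^{(j)}\gets\Ab^\ts\Yb^{(j)}$;
\State $\Lb^{(j+1)}\gets\Lb^{(j)}-\lambda\Yb^{(j)}-\Ab\Gt^{(j)}$;
\EndFor
\State \textbf{Output:} $\Gh=\sum_{j=1}^t\Gt^{(j)}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~1]{CYD19}}]\label{thm:main}
Let $0<\ve<1$ and $\theta=\ve/(2-\ve)$. If $\Sk$ satisfies
eqn.~\eqref{eq:ridge}, then for every $\wb\in\R^d$,
\[
\nm{(\wb-\mb)^\ts(\Gh-\Gb)}\le\frac{\theta^t}{\sqrt{\lambda}}\,
\nm{\Vb\Vb^\ts(\wb-\mb)} .
\]
Since $\theta<\ve$, eqn.~\eqref{eq:goal} holds.
\end{theorem}

\begin{theorem}[{\cite[Theorem~2]{CYD19}}]\label{thm:second}
Let $\ve$ and $\theta$ be as above. If $\Sk$ satisfies eqn.~\eqref{eq:embed},
then for every $\wb\in\R^d$,
\[
\nm{(\wb-\mb)^\ts(\Gh-\Gb)}\le\frac{\theta^t}{2\sqrt{\lambda}}\,
\nm{\Vb\Vb^\ts(\wb-\mb)} .
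\]
\end{theorem}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof} and
Theorem~\ref{thm:second} in Appendix~\ref{app:second}. As in~\cite{CYD19}, the
sketch may change from pass to pass, provided that each sketch meets the relevant
condition. One simply gives $\Sk$ and $\Eb$ an index $j$ in the proofs.

\paragraph{Satisfying the structural conditions.}
Both theorems are deterministic, and their proofs do not depend on how $\Sk$ is
obtained. Random constructions are discussed in~\cite{CYD19}. For constant $\ve$
and constant failure probability, they meet eqn.~\eqref{eq:embed} with $s$ nearly
linear in $\rho$, and eqn.~\eqref{eq:ridge} with $s$ nearly linear in the smaller
quantity $d_\lambda=\sum_i\sigma_i^2/(\sigma_i^2+\lambda)$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Put
\[
\Zb=\Vb\Sig_\lambda,\qquad
\Wb=(\Sig^2+\lambda\Ib_\rho)^{-1/2}\Ub^\ts,\qquad
\Eb=\Zb^\ts(\Sk\Sk^\ts-\Ib_d)\Zb,\qquad
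\Rb^{(j)}=\Wb\Lb^{(j)} .
\]
Eqn.~\eqref{eq:ridge} says that $\nm{\Eb}\le\ve/2$. From
$\Ub^\ts\Kb=(\Sig^2+\lambda\Ib_\rho)\Ub^\ts$ and $\Ub^\ts\Ab=\Sig\Vb^\ts$ we get
\begin{equation}\label{eq:svd}
\Zb\Wb=\Ab^\ts\Kb^{-1}\qquad\text{and}\qquad\Wb\Ab=\Zb^\ts .
\end{equation}

In pass $j$, the residual update reads $\Lb^{(j)}-\Lb^{(j+1)}=\Kb\Yb^{(j)}$.
Multiplying it by $\Zb\Wb$ gives
\begin{equation}\label{eq:step}
\Zb\bigl(\Rb^{(j)}-\Rb^{(j+1)}\bigr)=\Ab^\ts\Yb^{(j)}=\Gt^{(j)} .
\end{equation}
The sketched system reads
$\Lb^{(j)}=(\Ab\Sk\Sk^\ts\Ab^\ts+\lambda\Ib_n)\Yb^{(j)}$. Subtracting the residual
update from it cancels $\lambda$ and leaves
$\Lb^{(j+1)}=\Ab(\Sk\Sk^\ts-\Ib_d)\Gt^{(j)}$. We multiply by $\Wb$ and use
eqns.~\eqref{eq:svd} and~\eqref{eq:step}:
\begin{equation}\label{eq:key}
\Rb^{(j+1)}=\Zb^\ts(\Sk\Sk^\ts-\Ib_d)\Gt^{(j)}
=\Eb\,\bigl(\Rb^{(j)}-\Rb^{(j+1)}\bigr).
\end{equation}
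By the triangle inequality,
\begin{equation}\label{eq:contract}
\nm{\Rb^{(j+1)}}\le\frac{\ve}{2}\Bigl(\nm{\Rb^{(j)}}+\nm{\Rb^{(j+1)}}\Bigr),
\qquad\text{that is,}\qquad
\nm{\Rb^{(j+1)}}\le\theta\,\nm{\Rb^{(j)}} .
\end{equation}
As $\nm{\Rb^{(1)}}\le\nm{\Wb}\nm{\Om}\le1/\sqrt\lambda$, it follows that
$\nm{\Rb^{(t+1)}}\le\theta^t/\sqrt\lambda$.

Finally, sum eqn.~\eqref{eq:step} over $j=1,\dots,t$. The sum telescopes, and
$\Zb\Rb^{(1)}=\Ab^\ts\Kb^{-1}\Om=\Gb$, so
\begin{equation}\label{eq:error}
\Gb-\Gh=\Zb\Rb^{(t+1)}=\Vb\Sig_\lambda\Rb^{(t+1)} .
\end{equation}
Therefore
\[
\nm{(\wb-\mb)^\ts(\Gh-\Gb)}
\le\nm{(\wb-\mb)^\ts\Vb}\,\nm{\Sig_\lambda}\,\nm{\Rb^{(t+1)}}
\le\frac{\theta^t}{\sqrt\lambda}\,\nm{\Vb\Vb^\ts(\wb-\mb)},
\]
as claimed.\qed

\section{A Worst-Case Example}\label{sec:example}

Two data points suffice to show that the proof loses at most a factor of two in
the worst case. Fix $\lambda>0$ and $0<\ve<1$, and let $\eb_1$ be the first
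coordinate vector of $\R^d$. Take the points $\pm\sqrt{\lambda/2}\,\eb_1$, each in
its own class. Then $\mb=\mathbf{0}$, $\Om=\Ib_2$, $\rho=1$,
$\sigma_1^2=\lambda$, $\Vb=\eb_1$, and $\Sig_\lambda=1/\sqrt2$.

The sketch $\Sk=\sqrt{1-\ve}\,\eb_1$ has $\Eb=-\ve/2$, so it satisfies
eqn.~\eqref{eq:ridge}, and eqn.~\eqref{eq:key} becomes
$\Rb^{(j+1)}=-\theta\Rb^{(j)}$. Here $\nm{\Rb^{(1)}}=1/\sqrt{2\lambda}$. For
$\wb=\eb_1$ and every $t\ge1$, eqn.~\eqref{eq:error} now gives
\[
\nm{(\wb-\mb)^\ts(\Gh-\Gb)}=\frac{\theta^t}{2\sqrt\lambda}\,
\nm{\Vb\Vb^\ts(\wb-\mb)} .
\]
In particular, Theorem~\ref{thm:main} fails for large $t$ if $\theta$ is replaced
by any smaller positive number.

\section{Conclusion and Open Problems}

Both accuracy guarantees of~\cite{CYD19} follow from eqn.~\eqref{eq:key}, the
triangle inequality, and a telescoping sum. The contraction factor in
Theorem~\ref{thm:main} is optimal. For each $\ve$ and $t$, the best constant in
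front of $\theta^t/\sqrt\lambda$ lies between $1/2$ and $1$, and we leave its
exact value open.

\begin{appendices}

\section{Proof of Theorem~\ref{thm:second}}\label{app:second}

Eqns.~\eqref{eq:key} and~\eqref{eq:error} hold for every $\Sk$. Put
$\Db^{(j)}=\Sig_\lambda\Rb^{(j)}$ and multiply eqn.~\eqref{eq:key} by
$\Sig_\lambda$ to obtain
\[
\Db^{(j+1)}=\Sig_\lambda^2\bigl(\Vb^\ts\Sk\Sk^\ts\Vb-\Ib_\rho\bigr)
\bigl(\Db^{(j)}-\Db^{(j+1)}\bigr).
\]
By eqn.~\eqref{eq:embed}, the matrix that multiplies $\Db^{(j)}-\Db^{(j+1)}$ has
norm at most $\ve/2$. Hence $\nm{\Db^{(j+1)}}\le\theta\nm{\Db^{(j)}}$, exactly as
in eqn.~\eqref{eq:contract}. The first term satisfies
\[
\nm{\Db^{(1)}}\le\nm{\Sig_\lambda\Wb}
=\max_{1\le i\le\rho}\frac{\sigma_i}{\sigma_i^2+\lambda}
\le\frac{1}{2\sqrt\lambda},
\]
because $\sigma_i^2+\lambda\ge2\sigma_i\sqrt\lambda$. Eqn.~\eqref{eq:error} says
that $\Gb-\Gh=\Vb\Db^{(t+1)}$, and so
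\[
\nm{(\wb-\mb)^\ts(\Gh-\Gb)}\le\nm{(\wb-\mb)^\ts\Vb}\,\nm{\Db^{(t+1)}}
\le\frac{\theta^t}{2\sqrt\lambda}\,\nm{\Vb\Vb^\ts(\wb-\mb)},
\]
as claimed.\qed

\end{appendices}
\end{document}
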